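# Takenaka–Malmquist density estimation with unknown poles: the optimal $L^1$ rate in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Takenaka–Malmquist (TM) density of order $n$ is a probability density on the real line that is a TM sum with $n$ poles. From $N\ge n$ independent observations of an arbitrary density $q$, we construct a TM density of order $6n$. Up to an absolute constant, its expected $L^1$ error is at most $\sqrt{n/N}$ plus the distance from $q$ to the TM densities of order $n$. The poles are unrestricted, and the order can be chosen from the data. For $2\le n\le N$, the term $\sqrt{n/N}$ cannot be improved for any configuration of poles, even a known one. A companion estimator satisfies the same bound for piecewise rational functions with $t$ pieces of degree $d$, where $n=t(d+1)$. Both estimators run in time polynomial in $N$ and in the number of binary digits needed to bound and separate the observations.

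**Keywords:** TM estimator; rational density; total variation; oracle inequality; linear programming

## 1. Introduction

The estimation of a density in the $L^1$ distance has a well-developed theory; see L. Devroye and G. Lugosi [1]. If any two members of a class cross $O(n)$ times, the minimum distance method of Y. Yatracos [2] has error $O(\sqrt{n/N})$ plus a multiple of the distance to the class. The method requires a global minimization over the class. S.-O. Chan et al. [3] and J. Acharya et al. [4] gave efficient algorithms for piecewise polynomials, using the convexity of the fitting problem on each piece. Y. Hao et al. [5] brought the constant in front of the approximation error arbitrarily close to its optimal value. For smooth parametric mixtures, this approach loses logarithmic factors and returns a piecewise polynomial. The same is true of the recent Hellinger estimators of S. Compton and J. Li [6].

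Q. Chen, T. Qian, Y. Li, W. Mai and X. Zhang [7] proposed to estimate a density by a TM sum, whose poles can be adapted to the data. For prescribed poles and smooth densities, they bounded the mean integrated squared error by $O(N^{-1/2})$. They also suggested a greedy choice of the poles, related to that of T. Qian and Y. Wang [8], but gave no risk bound for it. The central question is whether the freedom of the poles can be exploited at no statistical cost and without an exponential search.

We show that in the $L^1$ distance it can. For every density $q$, a TM density $\hat q$ computed in polynomial time satisfies

$$E\|\hat q-q\|_1\le C\inf_{n\ge1}\Big\{\operatorname{dist}(q,\mathcal M_n)+\sqrt{n/N}\Big\},$$

where $\mathcal M_n$ is the set of all TM densities of order $n$. For $2\le n\le N$, we prove a matching lower bound at every fixed configuration of poles. We also extend the optimal sample size of [4] from piecewise polynomials to piecewise rational functions. In particular, $O(k/\varepsilon^2)$ observations suffice to estimate a mixture of $k$ Cauchy densities, with arbitrary locations and scales, to accuracy $\varepsilon$.

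For a fixed order, the rate itself follows from [2]. What is new, to our knowledge, is that it can be attained in polynomial time. Our absolute constants are very large, and the algorithm is slower than the nearly linear ones of [4, 5]. The running time depends on the numerical precision of the data, but the risk bound does not.

Two observations drive the proof. First, a pair of free poles can absorb one outlier. Together with Helly's theorem, this reduces rational fitting to linear programming at the loss of constant factors. Second, the difference of two rational fits is piecewise monotone, so a histogram of the residual recovers most of it. Alternating these two steps gives a contraction.

Section 2 contains the approximation results. Section 3 constructs the estimators, proves their properties and describes the algorithm. Section 4 compares them with kernel, wavelet and spline estimators. The Appendix treats the projection onto TM densities.

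## 2. Takenaka–Malmquist densities and approximation

Throughout, $\operatorname{dist}$ is the distance in $L^1(\mathbb R)$. The letters $C,c$ and the symbols $O,\asymp$ refer to absolute constants.

For $\lambda=(\lambda_1,\dots,\lambda_n)$ in the upper half plane, the TM system is

$$\beta_j(x)=\frac{\sqrt{\operatorname{Im}\lambda_j/\pi}}{x-\bar\lambda_j}\prod_{l<j}\frac{x-\lambda_l}{x-\bar\lambda_l},\qquad 1\le j\le n.$$

It is an $L^2(\mathbb R)$-orthonormal basis of the functions $h/\prod_j(x-\bar\lambda_j)$, where $h$ is a polynomial of degree less than $n$. Moreover $|\beta_j|^2=k_{\lambda_j}$, where

$$k_z(x)=\frac{\operatorname{Im}z}{\pi|x-z|^2}$$

is the Cauchy density.

Let $\mathcal M(\lambda)$ be the set of probability densities of the form $\sum_j(d_j\beta_j+\overline{d_j\beta_j})$. By partial fractions, these are exactly the densities $P/\prod_j|x-\lambda_j|^2$ with $\deg P\le 2n-2$. Thus $\mathcal M_n=\bigcup_\lambda\mathcal M(\lambda)$ consists of all rational densities of degree at most $2n$. Writing $P=|h|^2$, we see that each $r\in\mathcal M(\lambda)$ equals $|\sum c_j\beta_j|^2$ with $\sum|c_j|^2=1$. Hence

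$$r\le k_{\lambda_1}+\dots+k_{\lambda_n}.\tag{2.1}$$

Let $\mathcal R_{t,d}$ be the set of functions that are real rational functions of degree at most $d$ on each of at most $t$ nondegenerate intervals partitioning $\mathbb R$. Then $\mathcal M_n\subset\mathcal R_{1,2n}$. Integrable members of $\mathcal R_{t,d}$ are finite everywhere.

We begin with a fitting lemma. Let $x_1<\dots<x_G$. For each $i$, let $T_i(0)\subset T_i(1)\subset\cdots$ be nonempty open intervals, possibly unbounded. For $f$ finite at these points, put

$$\operatorname{cost}(f)=\sum_{i=1}^G\min\{l: f(x_i)\in T_i(l)\},\qquad \min\emptyset=\infty.$$

**Lemma 2.1.** *Suppose that some constant function has cost at most $B<\infty$. By solving a number of linear programs polynomial in $G$ and $B$, one can find $f\in\mathcal R_{t,4d}$ such that*

$$\operatorname{cost}(f)\le8\operatorname{cost}(r)$$

*for every $r\in\mathcal R_{t,d}$ finite at the points. If $t=1$, then $f=P/Q$ with $\deg P,\deg Q\le4d$ and $Q(x_i)>0$ for all $i$.*

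The proof combines the linear inequality method of rational approximation [9], the local ratio principle [10], and a real version of the error locator polynomial [11].

*Proof.* First let $t=1$. Start with levels $l_i=0$, and consider the convex sets

$$K_i=\{(P,Q):\ \deg P,\deg Q\le4d,\ Q(x_i)>0,\ P(x_i)/Q(x_i)\in T_i(l_i)\}$$

in $\mathbb R^{8d+2}$. They are defined by homogeneous strict linear inequalities, so linear programming decides whether they have a common point. If they do, return $P/Q$. Otherwise, by trying to delete the sets one at a time, find a minimal $W$ with $\bigcap_{i\in W}K_i=\emptyset$. Increase $l_i$ by one for each $i\in W$, and repeat. Helly's theorem gives $|W|\le8d+3$.

Let $r=P_0/Q_0$ be in lowest terms, and let $V=\{i\in W:r(x_i)\notin T_i(l_i)\}$. We claim that $|V|\ge d+1$. Suppose not. Put $Z=\prod_{i\in V}(x-x_i)^2$, and choose a polynomial $Y$ of degree at most $d$ with $Y(x_i)\in T_i(l_i)$ for $i\in V$. For $\eta>0$, the polynomials

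$$P=ZP_0Q_0+\eta Y,\qquad Q=ZQ_0^2+\eta$$

have degree at most $4d$, and $Q>0$. At $x_i$, their ratio equals $Y(x_i)$ if $i\in V$, and tends to $r(x_i)$ as $\eta\to0$ otherwise. For small $\eta$, this pair lies in $K_i$ for all $i\in W$, a contradiction.

Let $c_i$ be the contribution of $x_i$ to $\operatorname{cost}(r)$, which we may assume finite. Each round decreases $\sum(c_i-l_i)_+$ by at least $d+1$ and increases $\sum l_i$ by at most $8(d+1)$. Hence there are at most $B$ unsuccessful rounds, and at the end

$$\operatorname{cost}(f)\le\sum l_i\le8\operatorname{cost}(r).$$

For general $t$, apply this procedure to every run of consecutive points. Dynamic programming then finds the partition into at most $t$ runs whose fits have the least total cost. □

To start the estimation, we need to know how a rational function distributes its mass inside an interval. We use the following case of an inequality of A. A. Pekarskii [12]; see also [13, Chapter 10].

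**Proposition 2.2.** *A rational function $f$ of degree at most $m$, bounded on $[-1,1]$, satisfies*

$$\int_{-1}^1|f''|^{1/2}dx\le Cm\sup_{[-1,1]}|f|^{1/2}.$$

By dilation, the same inequality holds on $\mathbb R$.

**Lemma 2.3.** *There is an absolute constant $M_0\ge1$ with the following property. For every real rational $r\not\equiv0$ of degree at most $d$, there is a set $Z$ of $O(d+1)$ points such that, if $\alpha_{-2}<\dots<\alpha_3$, the interval $[\alpha_{-2},\alpha_3]$ avoids $Z$, and*

$$\mu/2\le\int_{\alpha_j}^{\alpha_{j+1}}r\,dx\le2\mu\qquad(-2\le j\le2)$$

*for some $\mu>0$, then $\psi(x)=r(x)\min(x-\alpha_{-1},\alpha_2-x)$ satisfies*

$$\sup\psi+\operatorname{Var}\psi\le M_0\inf\psi\qquad\text{on }[\alpha_0,\alpha_1].$$

*Here $\operatorname{Var}$ denotes total variation.*

*Proof.* Put the real zeros and poles of $r$ in $Z$. We need only consider the set where $r>0$. Let $\phi=1/r$ and $J=[\alpha_{-1},\alpha_2]$. Say that a function has *bounded ratio* if the supremum of its modulus is at most $C$ times the infimum. We first show that

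$$\phi\ \text{ or }\ \phi'\ \text{ has bounded ratio on }J.\tag{2.2}$$

This is clear if $\phi$ is affine. Otherwise, use the variable $u$ defined by $du=r\,dx$, and set

$$y_0=\phi,\qquad y_{k+1}=\frac{d}{du}\log|y_k|\quad(k=0,1,2).$$

Thus $y_1=\phi'$ and $y_2=\phi\phi''/\phi'$. All the $y_k$ are rational in $x$, of degree $O(d)$. Add to $Z$ the real zeros and poles of $y_k$ and of $400y_{k+1}^2-y_k^2$, for $k=1,2$, ignoring functions that vanish identically.

Suppose that $|y_{k+1}|\ge|y_k|/20$ on $[\alpha_{-2},\alpha_3]$ for $k=1$ or $k=2$. The positive function $1/|y_k|$ then has $u$-derivative of modulus at least $1/20$, so it is at least $\mu/40$ on $J$. Consequently $\int_J|y_k|\,du\le240$, and $y_{k-1}$ has bounded ratio on $J$.

It remains to consider

$$\Omega=\{r>0,\ |y_2|<|y_1|/20,\ |y_3|<|y_2|/20\}\setminus Z.$$

We claim that

$$\int_\Omega|y_2|\,du\le Cd.\tag{2.3}$$

Given this, $O(d)$ further points cut $\Omega$ into intervals on which $\log|y_1|$ varies by at most one. Adding them to $Z$ proves (2.2).

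To prove (2.3), put $\tau=y_2/y_1$ and $\ell=\log\phi$. The integral equals $\int_\Omega|\tau\ell'|\,dx$. With subscripts denoting derivatives with respect to $\ell$, direct calculation gives

$$\tau_\ell=\tau^2(y_3/y_2-1),\qquad \tau''=\ell'^2\big(\tau_{\ell\ell}-(1-\tau)\tau_\ell\big).$$

On $\Omega$ we have $|\tau|<1/20$ and $\frac{19}{20}\tau^2\le|\tau_\ell|\le\frac{21}{20}\tau^2$. Since all these functions of $x$ are rational of degree $O(d)$, the set $\Omega$ splits into $O(d)$ intervals of the following two kinds.

On an interval of the first kind, $|\tau_{\ell\ell}|\ge|\tau_\ell|/4$. Over a subinterval of $\ell$-length $L$, the function $\log|\tau_\ell|$ changes by at least $L/4$, whereas $\log\tau^2$ changes by at most $0.105L$. Hence $L/4\le0.105L+\log(21/19)$, and $L<1$. These intervals contribute $O(d)$ to (2.3).

On an interval of the second kind, $|\tau_{\ell\ell}|\le|\tau_\ell|/4$, and so $|\tau\ell'|\le2|\tau''|^{1/2}$. The rational function $f=\tau/(1+\tau^2)$ is bounded by $1/2$ on $\mathbb R$. On $\Omega$, $\tau$ is a fixed smooth function of $f$, so that

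$$|\tau''|^{1/2}\le C\big(|f''|^{1/2}+|f'|\big).$$

The first term has integral $O(d)$ by Proposition 2.2. So does the second, because $f$ has $O(d)$ monotone pieces. This proves (2.3).

If $\phi$ has bounded ratio on $J$, the three intervals forming $J$ have comparable lengths, and $\psi$ has bounded ratio on $[\alpha_0,\alpha_1]$. Otherwise, by (2.2) and reflection, we may assume that $\phi'\asymp B$ on $J$ for some $B>0$. Recall that $d\log\phi=\phi'\,du$. If $B\mu\le1$, we are again in the first case. If $B\mu>1$, then $\phi(\alpha_0)\ge(1+c)\phi(\alpha_{-1})$, so on $[\alpha_0,\alpha_1]$,

$$\phi(x)\asymp\phi(x)-\phi(\alpha_{-1})\asymp B(x-\alpha_{-1}).$$

Since $r$ decreases, the mass conditions give $\alpha_2-\alpha_1\ge(\alpha_1-\alpha_{-1})/8$. Hence $\psi\asymp1/B$.

Finally, $\phi''$ does not change sign. For $\alpha\in\{\alpha_{-1},\alpha_2\}$, the function $\phi-(x-\alpha)\phi'$ is therefore monotone on $[\alpha_0,\alpha_1]$, and $|x-\alpha|/\phi$ has at most one turning point there. Thus $\psi$ has at most four monotone pieces, which bounds its variation. □

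The last result of this section is proved in the Appendix.

**Theorem 2.4.** *Let $g$ be a compactly supported, piecewise rational probability density. For $n\ge1$ and $0<\varepsilon\le1$, one can construct $g^*\in\mathcal M_{6n}$ with*

$$\|g^*-g\|_1\le C\big(\operatorname{dist}(g,\mathcal M_n)+\varepsilon\big).$$

*The time is polynomial in $n/\varepsilon$, the length of the description of $g$, and $\log(2\|g\|_\infty\operatorname{diam}\operatorname{supp}g)$.*

## 3. Takenaka–Malmquist estimators with free poles

The estimators rest on a discrete fitting problem. Fix $t,d$ with $n=t(d+1)\le N$, and numbers $M\ge1$ and $A,\varepsilon>0$. Suppose we are given

- points $x_1<\dots<x_G$, with $G\le N$;
- weights $\omega_i\in[1/(MN),M/N]$;
- a function $\rho\in\mathcal R_{t,4d}$, finite and positive at the points.

Write $\|z\|_\omega=\sum\omega_i|z_i|$. For a function $f$, let $[f]$ be the vector whose $i$th entry is $f(x_i)/\rho(x_i)$, truncated to $[0,A]$.

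A *block* of generation $l$, where $1\le2^l\le N/n$, is a nonempty set $(k2^l,(k+1)2^l]\cap\{1,\dots,G\}$ with $k$ an integer. For a partition $\mathcal P$ of $\{1,\dots,G\}$ into blocks, define

$$w(I)=\varepsilon n^{-3/4}(|I|/N)^{1/4},\qquad w(\mathcal P)=\sum_{I\in\mathcal P}w(I),$$

and put

$$\Delta(z)=\max_{\mathcal P}\sum_{I\in\mathcal P}\Big(\Big|\sum_{i\in I}\omega_iz_i\Big|-w(I)\Big)_+.$$

Clearly $\Delta(z+z')\le\Delta(z)+\|z'\|_\omega$. From any $y\in\mathbb R^G$, the algorithm of Section 3.3 computes $f\in\mathcal R_{t,4d}$ such that

$$\|[f]-[r]\|_\omega\le C\big(\Delta(y-[r])+M^2\varepsilon\big)\tag{3.1}$$

for every $r\in\mathcal R_{t,d}$ finite at the points (Theorem 3.5).

Now let the observations be independent, with density $q$. Divide them into three samples of equal size, discarding at most two. In the construction and in the proof of Theorem 3.1, $N$ denotes the size of each sample; this affects only constants. If $N<100$, let $\tilde q$ be uniform on $[0,1]$. Otherwise put $M=3M_0$ and $A=M^2$. For every pair $(t,d)$ with $n=t(d+1)\le N/100$, carry out Steps 1–3 with $\varepsilon=\sqrt{n/N}$.

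**Step 1.** Let $s=\lceil1/\varepsilon\rceil$, $m=\lfloor N/s\rfloor$ and $\mu=s/N$. For $1\le j\le m$, let $\alpha_j$ be the order statistic of rank $js$ in the first sample. Write $I_j=[\alpha_j,\alpha_{j+1})$. For $3\le j\le m-3$, define the pilot function

$$p(x)=\frac{c_j}{\min(x-\alpha_{j-1},\,\alpha_{j+2}-x)},\qquad x\in I_j,$$

with $c_j$ chosen so that $\int_{I_j}p=\mu$. Split each such $I_j$ into $s$ intervals $D_i$, called cells, with $\int_{D_i}p=1/N$. Choose a point $x_i$ in each cell.

**Step 2.** Apply Lemma 2.1 with $T_i(0)=(p(x_i)/M,\,Mp(x_i))$ and $T_i(1)=\mathbb R$. Call the result $\rho$. Keep only the cells with $\rho(x_i)\in T_i(0)$, renumber them, and put $\omega_i=\rho(x_i)/(Np(x_i))$. For a vector $z$, set

$$Lz=\sum_iN\omega_iz_i\,p\,\mathbf 1_{D_i}.$$

Then $\int_{D_i}Lz=\omega_iz_i$ and $\|Lz\|_1=\|z\|_\omega$.

**Step 3.** Define $y$ by letting $\omega_iy_i$ be the fraction of the second sample lying in $D_i$. Compute $f$ as in (3.1), and put $g_{t,d}=L[f]$.

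**Step 4.** List these candidates as $g_k$, with corresponding $n_k$ and $\varepsilon_k$. Let $\nu'$ be the empirical measure of the third sample, and $\chi_{kl}=\operatorname{sign}(g_k-g_l)$. Choose $\hat k$ minimizing

$$H_k=\max_l\Big\{\Big|\int\chi_{kl}\,(g_k\,dx-d\nu')\Big|-\varepsilon_l\Big\}+\varepsilon_k.$$

Put $\tilde q=g_{\hat k}/\int g_{\hat k}$. If this integral is less than $1/2$, take instead the uniform density on $[0,1]$.

**Step 5.** With $N$ again the full sample size, apply Theorem 2.4 to $\tilde q$ for $1\le n\le N$, with $\varepsilon=\sqrt{n/N}$. This gives the TM estimators $\hat q_n\in\mathcal M_{6n}$. Let $\hat n$ minimize $\|\hat q_n-\tilde q\|_1+\sqrt{n/N}$.

### 3.1. Properties of the estimators

Let $b$ be the least positive integer such that the observations satisfy $|X_i|\le2^b$ and $|X_i-X_j|\ge2^{-b}$ for $i\ne j$. *Polynomial time* means time polynomial in $N$ and $b$, the observations being accessed through comparisons with rational numbers.

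**Theorem 3.1.** *The estimator $\tilde q$ is computable in polynomial time. For every probability density $q$ on $\mathbb R$,*

$$E\|\tilde q-q\|_1\le C\inf_{t\ge1,\,d\ge0}\Big\{\operatorname{dist}(q,\mathcal R_{t,d})+\sqrt{t(d+1)/N}\Big\}.$$

The next theorem concerns the estimators that are themselves TM densities.

**Theorem 3.2.** *The estimators $\hat q_n\in\mathcal M_{6n}$ and the order $\hat n$ are computable in polynomial time. For every probability density $q$ on $\mathbb R$ and $1\le n\le N$,*

$$E\|\hat q_n-q\|_1\le C\Big(\operatorname{dist}(q,\mathcal M_n)+\sqrt{n/N}\Big).$$

*Moreover,*

$$E\|\hat q_{\hat n}-q\|_1\le C\inf_{n\ge1}\Big\{\operatorname{dist}(q,\mathcal M_n)+\sqrt{n/N}\Big\}.$$

Knowledge of the poles does not improve the rate, wherever they lie.

**Theorem 3.3.** *For every $n\ge2$, every $\lambda_1,\dots,\lambda_n$ in the upper half plane, and every estimator $\check q$, possibly depending on $\lambda$,*

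$$\sup_{q\in\mathcal M(\lambda)}E\|\check q-q\|_1\ge c\min\big(1,\sqrt{n/N}\big).$$

The running times are verified in Section 3.3. We now prove the risk bounds.

**Proof of Theorem 3.1.** We first record a bound for $\Delta$. Suppose that a random vector $z$ satisfies $E(\sum_{i\in I}\omega_iz_i)^4\le B^4|I|^2/N^4$ for every block $I$. We have $(|a|-w)_+\le a^4/w^3$, and summation over all generations gives $\sum_I|I|^{5/4}\le CN(N/n)^{1/4}$. Therefore

$$E\Delta(z)\le\sum_I\frac{B^4|I|^2}{N^4w(I)^3}\le\frac{CB^4n^2}{N^2\varepsilon^3}.\tag{3.2}$$

Fix $(t,d)$ with $n\le N/100$; for other pairs the asserted bound is trivial. Fix an integrable $r\in\mathcal R_{t,d}$, and put $\delta=\|q-r\|_1$. We write $q(I)$ for $\int_Iq$, and similarly for other functions.

*The pilot.* Collect the breakpoints of $r$ and the sets given by Lemma 2.3 for its pieces into one set $Z$ of $O(n)$ points. Call $j$ *good* if $3\le j\le m-3$, the interval $[\alpha_{j-2},\alpha_{j+3}]$ avoids $Z$, and $r(I_k)\in[\mu/2,2\mu]$ for $|k-j|\le2$. Let $a$ be the number of other indices in $\{1,\dots,m-1\}$. Let $U$ be the union of the $I_j$ with $j$ good.

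The mass $q(I_j)$ has the beta distribution with parameters $s$ and $N+1-s$. Hence

$$E(q(I_j)-\mu)^2\le2s/N^2.$$

By Chebyshev's inequality, the expected number of indices with $|q(I_j)-\mu|>\mu/4$ is at most $32m/s\le32n$. At most $4\delta/\mu$ indices satisfy $\int_{I_j}|q-r|>\mu/4$. Since $n\mu\le2\varepsilon$, it follows that $E(a\mu)\le C(\delta+\varepsilon)$.

The same moment bound gives $\sum_jE(q(I_j)-2\mu)_+\le2m/N\le2\varepsilon$. The expected mass outside $[\alpha_1,\alpha_m]$ is at most $2\mu$. Thus

$$E\big(a\mu+q(\mathbb R\setminus U)\big)\le C(\delta+\varepsilon).\tag{3.3}$$

For good $j$, the mean of $r/p$ on $I_j$ with weight $p$ lies in $[1/2,2]$. By Lemma 2.3, we have $1/M<r/p<M$ on $I_j$, and the variation of $r/p$ there is at most $M$. Hence $r$ has cost at most $as$ in Step 2, and at most $8as$ cells are discarded.

We compare $L[r]$ with $r\mathbf 1_U$. On a retained cell $D_i\subset U$ no truncation occurs, and $L[r]=p\,r(x_i)/p(x_i)$. These cells contribute at most $Mm/N\le M\varepsilon$ to the distance. The discarded cells in $U$ contribute at most $8Ma\mu$. The retained cells outside $U$ contribute at most $M^3a\mu$. Also $\|r\mathbf 1_U-q\|_1\le\delta+q(\mathbb R\setminus U)$. By (3.3), the quantity $\gamma=\|L[r]-q\|_1$ satisfies

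$$E\gamma\le C(\delta+\varepsilon).\tag{3.4}$$

*The second sample.* Condition on the first sample, and put $q_0=\min(q,L[r])$. Mark each observation $X$ of the second sample independently with probability $q_0(X)/q(X)$. The empirical measure splits into a marked part $\nu_0$ and an unmarked part $\nu_1$, and

$$\omega_i(y_i-[r]_i)=(\nu_0-q_0)(D_i)+\nu_1(D_i)-(L[r]-q_0)(D_i).$$

The absolute values of the last two terms, summed over $i$, have expectation at most $\gamma$. The number of marked observations in the cells of a block $I$ is binomial with mean at most $M^3|I|$. Its fourth central moment is therefore $O(|I|^2)$. By (3.2), the conditional expectation of $\Delta(y-[r])$ is at most $C\varepsilon+\gamma$. Combining (3.1) and (3.4), we obtain

$$E\|g_{t,d}-q\|_1\le C(\delta+\varepsilon).\tag{3.5}$$

*The selection.* For every $k$,

$$\|g_{\hat k}-g_k\|_1=\int\chi_{\hat kk}(g_{\hat k}-g_k)\,dx\le H_{\hat k}+H_k\le2H_k.$$

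Furthermore,

$$H_k\le\|g_k-q\|_1+\varepsilon_k+\sum_l\Big(\Big|\int\chi_{kl}\,(q\,dx-d\nu')\Big|-\varepsilon_l\Big)_+.$$

By Hoeffding's inequality, the $l$th summand has expectation at most $CN^{-1/2}e^{-n_l/2}$. The series $\sum_{t,d}e^{-t(d+1)/2}$ converges, so $g_{\hat k}$ also satisfies (3.5). The normalization in Step 4 multiplies the error by at most four. Taking the infimum over $r,t,d$ completes the proof. □

**Proof of Theorem 3.2.** Theorem 2.4 gives

$$\|\hat q_n-\tilde q\|_1+\sqrt{n/N}\le C\Big(\|\tilde q-q\|_1+\operatorname{dist}(q,\mathcal M_n)+\sqrt{n/N}\Big).$$

By the choice of $\hat n$, the right side also bounds $\|\hat q_{\hat n}-\tilde q\|_1$. Both assertions follow from Theorem 3.1 and the inclusion $\mathcal M_n\subset\mathcal R_{1,2n}$. For $n>N$, the second bound is trivial. □

**Proof of Theorem 3.3.** Let $K(x,y)=\sum_j\beta_j(x)\overline{\beta_j(y)}$, $r_0(x)=K(x,x)/n$ and $d\nu=r_0\,dx$. On the real space $L^2(\nu)$, consider the Fejér-type operator

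$$\mathcal F\varphi(x)=\frac1{K(x,x)}\int|K(x,y)|^2\varphi(y)\,dy.$$

Its kernel with respect to $\nu$ is $n|K(x,y)|^2/(K(x,x)K(y,y))$. This kernel is nonnegative, symmetric and positive semidefinite, and it equals $n$ on the diagonal. Also $\mathcal F1=1$. Thus $\mathcal F$ has trace $n$ and is a contraction on $L^2(\nu)$ and on $L^\infty$. Each function $r_0\mathcal F\varphi$ has the form $P/\prod|x-\lambda_j|^2$ with $\deg P\le2n-2$, so the rank of $\mathcal F$ is at most $2n-1$.

On the functions of mean zero, $\mathcal F$ therefore has at most $2n-2$ nonzero eigenvalues $\theta_j\in(0,1]$, with sum $n-1$. The number $k$ of those that are at least $1/4$ satisfies $k\ge(n-1)/2\ge n/4$. Let $\psi_j$ be orthonormal eigenfunctions, let $\zeta_j$ be independent standard normal variables, and put

$$\varphi=n^{-1/2}\sum_j\theta_j^{1/2}\zeta_j\psi_j.$$

At each point, $\varphi$ is centered normal with variance at most one.

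Project $\mathcal F\varphi$ onto the $k$ leading eigenfunctions and bound its Gaussian density by its maximum. This shows that $\mathcal F\varphi$ lies in any given ball of radius $a$ in $L^2(\nu)$ with probability at most $(Ca)^k$. Fix an absolute $a>0$ for which this is at most $e^{-4n}$. Then fix an absolute $T$ such that the truncation $\varphi_T$ of $\varphi$ to $[-T,T]$ satisfies $E\|\varphi-\varphi_T\|_{L^2(\nu)}^2\le a^2/8$.

With probability at least $1/2$, the function $\mathcal F\varphi$ is within $a/2$ of $\mathcal F\varphi_T-\int\varphi_T\,d\nu$. The latter belongs to

$$V=\Big\{v\in\operatorname{range}\mathcal F:\ |v|\le2T,\ \int v\,d\nu=0\Big\}.$$

Hence a maximal $a/2$-separated subset of $V$ has at least $e^{4n}/2$ elements. In $L^1(\nu)$, these elements are separated by at least $a^2/(16T)$.

Put $\eta=\min(1,\sqrt{n/N})/(2T)$. The corresponding densities $r_0(1+\eta v)$ belong to $\mathcal M(\lambda)$ and are $c\eta$-separated in $L^1(\mathbb R)$. For $N$ observations, each has Kullback–Leibler divergence at most $4N\eta^2T^2\le n$ from $r_0$. By Fano's inequality [14], any rule for identifying the density errs with average probability at least

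$$1-\frac{n+\log2}{4n-\log2}\ge\frac12.$$

This proves the theorem. □

### 3.2. The circle and regression

The substitution $x=\tan(\theta/2)$ preserves $L^1$ distances between densities. It carries the TM partial sums $S_{n,\mathbb D}\,q$ of [7], with parameters $a_0=0,a_1,\dots,a_n$ in the unit disk, into $\mathcal R_{1,2n+2}$. For every density $q$ on $[-\pi,\pi]$, Theorem 3.1 therefore gives

$$E\|\tilde q-q\|_1\le C\inf_{n,\,a_1,\dots,a_n}\Big\{\|q-S_{n,\mathbb D}\,q\|_1+\sqrt{(n+1)/N}\Big\}.$$

No smoothness of $q$ and no condition on $\sum(1-|a_k|)^{-1}$ is needed. Theorem 3.2 transfers in the same way.

The simulations in [7] concern regression, for which no pilot is required.

**Theorem 3.4.** *Let $x_1<\dots<x_N$ be arbitrary, and let $Y_i=F_i+\xi_i$ with $0\le F_i\le A$. Suppose that the $\xi_i$ are independent and centered, with $E\xi_i^4\le\sigma^4$. Given $A,\sigma>0$ and $t,d$ with $n=t(d+1)\le N$, the algorithm of Section 3.3 returns $f\in\mathcal R_{t,4d}$ whose truncation $\hat f$ to $[0,A]$ satisfies*

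$$\frac1N\sum_iE|\hat f(x_i)-F_i|\le C\Big(\inf_{r\in\mathcal R_{t,d}}\frac1N\sum_i|r(x_i)-F_i|+\sigma\sqrt{n/N}\Big).$$

*Proof.* Take $\rho=1$, $M=1$, $\omega_i=1/N$ and $\varepsilon=\sigma\sqrt{n/N}$. Since $E(\sum_{i\in I}\xi_i)^4\le3\sigma^4|I|^2$, inequality (3.2) gives $E\Delta(\xi)\le C\varepsilon$. Now use (3.1) and $\Delta(Y-[r])\le\Delta(\xi)+\|F-[r]\|_\omega$. □

### 3.3. Algorithm for the choice of poles

We return to the discrete problem at the beginning of Section 3. For a partition $\mathcal P$ into blocks, let $\Pi_{\mathcal P}$ replace a vector by its $\omega$-weighted mean on each block. This is a contraction for $\|\cdot\|_\omega$. Write $\mathcal Q\succeq\mathcal P$ if $\mathcal Q$ is a partition into blocks that refines $\mathcal P$.

**Algorithm.** Start with $f=0$, and repeat the following steps $\lceil\log_2(2+MA/\varepsilon)\rceil$ times.

**Step A.** Put $z=y-[f]$. Find $\hat{\mathcal P}$ minimizing

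$$\Gamma(\mathcal P)=\max_{\mathcal Q\succeq\mathcal P}\big\{\|\Pi_{\mathcal Q}z-\Pi_{\mathcal P}z\|_\omega-2w(\mathcal Q)\big\}+4w(\mathcal P).$$

**Step B.** Let $g$ be the vector $[f]+\Pi_{\hat{\mathcal P}}z$, truncated to $[0,A]$.

**Step C.** Replace $f$ by the output of Lemma 2.1. Here $T_i(l)$ is the set of values $f(x_i)$ for which $\omega_i|[f]_i-g_i|<(l+1)\varepsilon/N$.

Step A is a selection rule of the type introduced by A. Goldenshluger and O. Lepski [15]. The graded partitions in the next proof follow an idea of L. Birgé [16]. For polynomials, correction by a histogram of the residual appears in [5], and repeated refitting of the residual appears in [17].

**Theorem 3.5.** *The output of the algorithm satisfies (3.1) for every $r\in\mathcal R_{t,d}$ finite at the points.*

*Proof.* Consider one round. Put $u=[r]-[f]$, $\xi=y-[r]$ and $\Delta=\Delta(\xi)$, so that $z=u+\xi$.

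The functions $r/\rho$ and $f/\rho$ are rational of degree $O(d)$ on each of at most $3t$ intervals covering the points. Cut these intervals at their poles, at their crossings of the levels $0$ and $A$, and at the turning points of both functions and of their difference. This shows that $u$ is monotone on each of $O(n)$ runs of consecutive indices.

If $i$ and $i+1$ lie in the same run $\{a,\dots,a'\}$, put $e_i=\min(i-a+1,\,a'-i)$. Otherwise put $e_i=0$. On a run, $\sum e_i|u_{i+1}-u_i|$ equals the sum of the distances of the $u_i$ from their median. Hence

$$\sum_ie_i|u_{i+1}-u_i|\le\sum_i|u_i|.\tag{3.6}$$

Let $\Lambda=54M^2$. Call a block $I$ *admissible* if $\Lambda|I|\le e_i$ whenever $i,i+1\in I$. Singletons are admissible, so the maximal admissible blocks form a partition $\mathcal P$. By (3.6),

$$\|u-\Pi_{\mathcal P}u\|_\omega\le\frac MN\sum_{I\in\mathcal P}|I|\sum_{i,i+1\in I}|u_{i+1}-u_i|\le\frac{M^2}{\Lambda}\|u\|_\omega=\frac{\|u\|_\omega}{54}.\tag{3.7}$$

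An inadmissible block of generation $l$ lies within distance $\Lambda2^l$ of the end of a run. The coarsest generation has at most $2n+1$ blocks. Thus $\mathcal P$ contains $O(\Lambda n)$ blocks of each generation. Summing a geometric series gives

$$w(\mathcal P)\le C\Lambda\varepsilon.\tag{3.8}$$

Every partition $\mathcal Q$ satisfies $\|\Pi_{\mathcal Q}\xi\|_\omega\le\Delta+w(\mathcal Q)$. If $\mathcal Q\succeq\mathcal P$, then $w(\mathcal P)\le w(\mathcal Q)$ and $\Pi_{\mathcal Q}u-\Pi_{\mathcal P}u=\Pi_{\mathcal Q}(u-\Pi_{\mathcal P}u)$. Therefore

$$\Gamma(\mathcal P)\le\|u-\Pi_{\mathcal P}u\|_\omega+2\Delta+4w(\mathcal P).$$

Each block of the common refinement $\mathcal Q$ of $\mathcal P$ and $\hat{\mathcal P}$ belongs to one of these two partitions. Hence $w(\mathcal Q)\le w(\mathcal P)+w(\hat{\mathcal P})$, and comparison with $\Pi_{\mathcal Q}z$ gives

$$\|\Pi_{\hat{\mathcal P}}z-\Pi_{\mathcal P}z\|_\omega\le\Gamma(\hat{\mathcal P})+\Gamma(\mathcal P)\le2\Gamma(\mathcal P).$$

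Truncation does not increase the distance to $[r]$. Using (3.7) and (3.8), we obtain

$$\begin{aligned}\|g-[r]\|_\omega\le\|\Pi_{\hat{\mathcal P}}z-u\|_\omega&\le3\|u-\Pi_{\mathcal P}u\|_\omega+5\Delta+9w(\mathcal P)\\&\le\frac{\|u\|_\omega}{18}+5\Delta+CM^2\varepsilon.\end{aligned}$$

In Step C, the sets $T_i(l)$ are nonempty open intervals. The cost of a function $h$ is $\sum_i\lfloor N\omega_i|[h]_i-g_i|/\varepsilon\rfloor$. By Lemma 2.1, the new function $f^*$ satisfies

$$\|[f^*]-g\|_\omega\le8\|[r]-g\|_\omega+\varepsilon.$$

Consequently,

$$\|[f^*]-[r]\|_\omega\le\tfrac12\|[f]-[r]\|_\omega+C(\Delta+M^2\varepsilon).$$

The initial error is at most $MA$, and iteration proves (3.1). □

*Running time.* The criterion $\Gamma$ is a sum over the blocks of $\mathcal P$. Both the inner maximum and the outer minimum are found by recursion on the binary tree of blocks. In Step C the zero function has cost at most $NMA/\varepsilon$, and in Step 2 it has cost at most $N$. Thus Steps 1–3 use polynomially many linear programs, each with $O(N)$ variables and constraints. In Theorem 3.4, the number of programs is polynomial in $N$ and $A/\sigma$.

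We have described the construction in exact arithmetic. Apart from linear and dynamic programming, it uses only root finding and integration for explicit rational functions. The cells have length at least $2^{-O(b)}N^{-O(1)}$, and $p\le2^{O(b)}$. Hence the cells, points, weights, integrals and the vector $g$ of each round can be rounded to polynomially many digits. This adds $O(1/N)$ to the error bounds and changes $M$ by a bounded factor. The linear programs then have rational data of polynomial length and are solved exactly. Finally, $\log(2\|\tilde q\|_\infty\operatorname{diam}\operatorname{supp}\tilde q)=O(b)$, so Step 5 takes polynomial time by Theorem 2.4.

## 4. Comparison with kernel, wavelet and spline estimators

Piecewise polynomials with $t$ pieces of degree $d$ belong to $\mathcal R_{t,d}$. Theorem 3.1 therefore recovers, up to constants, every $L^1$ rate for densities on the line that is derived from piecewise polynomial approximation in [3, 4]. For example, it gives $N^{-3/7}$ for three times continuously differentiable densities on an interval. The bound of [7] gives $N^{-1/4}$ in this loss.

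A Cauchy density is not piecewise polynomial. The number of polynomial coefficients must grow with the accuracy, and the resulting guarantee exceeds the parametric rate by an unbounded factor. Free poles remove this loss.

**Corollary 4.1.** *Suppose that $q$ is within $L^1$ distance $\delta$ of a mixture of $k$ Student densities with odd numbers of degrees of freedom, each at most $2j-1$. The weights, locations and scales are arbitrary. Then*

$$E\|\hat q_{\hat n}-q\|_1\le C\big(\delta+\sqrt{jk/N}\big).$$

*The case $j=1$ covers all Cauchy mixtures.*

*Proof.* Such a mixture belongs to $\mathcal M_{jk}$. Apply Theorem 3.2. □

For rational densities on an interval, the difference is much greater. Consider

$$q_a(x)=\frac{\mathbf 1_{[0,1]}(x)}{L_a\,(x+a)},\qquad L_a=\log(1+1/a),\quad a>0.$$

Since $q_a\in\mathcal R_{3,1}$, the risk of $\tilde q$ is $O(N^{-1/2})$, uniformly in $a$.

**Proposition 4.2.** *Fix an integer $K$ and a finite set $\Psi\subset L^1(\mathbb R)$. Let $\mathcal S$ consist of the integrable piecewise polynomials with at most $K$ pieces of degree at most $K$, and of the sums*

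$$\sum_{j=1}^Kc_jh_j^{-1}\psi_j\big((x-t_j)/h_j\big),\qquad\psi_j\in\Psi,\quad h_j>0,\quad t_j\in\mathbb R,\quad|c_j|\le K.$$

*Then $\operatorname{dist}(q_a,\mathcal S)\to1$ as $a\to0$.*

*Proof.* Since $0\in\mathcal S$, the distance is at most one, and only members of norm at most two matter. Fix $\eta>0$. There is $K'$ such that each of these members is within $\eta$ of a step function $f$ with at most $K'$ steps and $\|f\|_1\le K'$. For the sums, approximate each $\psi\in\Psi$ by a step function. For the polynomials, rescale each piece to $[0,1]$ and use compactness of the unit ball in finite dimension.

A step of absolute height $h$ on an interval $I$ satisfies

$$\int_I\min(h,q_a)\,dx\le\int_0^{|I|}\min\Big(h,\frac1{L_ax}\Big)dx\le\frac{1+\log^+(K'L_a)}{L_a}.$$

Thus $\|f-q_a\|_1\ge1-\int\min(|f|,q_a)\ge1-o(1)$, uniformly in $f$. Now let $\eta\to0$. □

The class $\mathcal S$ covers kernel estimates with a fixed kernel and arbitrary variable bandwidths, splines with free knots, and wavelet sums with bounded $L^1$-normalized coefficients. If the size $K$ of such an estimator is bounded in terms of $N$ alone, its worst-case risk over the family $\{q_a\}$ is at least one for every $N$.

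## Appendix A: Projection onto Takenaka–Malmquist densities

We prove Theorem 2.4. Fix $r\in\mathcal M(\lambda)$ of order $n$, and put $\delta=\|g-r\|_1\le2$. The construction does not depend on $r$. Lemma 2.1 controls a fit only at finitely many points, so we must also prevent spikes and negative values between them.

### A.1. An integrable envelope

Let $H=\lceil n/\varepsilon\rceil+1$, and let $y_1<\dots<y_H$ divide the mass of $g$ into $H+1$ equal parts. Let $\gamma_0$ be their least spacing and $D_0=y_H-y_1$. The *candidates* are the points $y_j+ih'$, where $h'$ is a power of two in $[\gamma_0/2,2D_0]$.

Consider a pole $z=\lambda_j$. Let $y$ be the nearest of $y_1,\dots,y_H$ to $z$, and let $h$ be the distance from $z$ to the second nearest. Then $h\ge\max(\gamma_0/2,\operatorname{Im}z,|z-y|)$. Put $h_0=\min(h,D_0)$, and choose a power of two $h'\in[h_0,2h_0)$. If $x\in[y_1,y_H]$ and $|x-z|\ge h$, then $|x-y-ih|\le3|x-z|$, and

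$$k_z(x)\le9k_{y+ih}(x)\le18k_{y+ih_0}(x)\le36k_{y+ih'}(x).$$

The interval $\{x:|x-z|<h\}$ contains at most one of $y_1,\dots,y_H$, so its $g$-mass is at most $2/(H+1)$. By (2.1), there are candidates $z_1,\dots,z_n$ with

$$\int\big(g-36n\max_jk_{z_j}\big)_+dx\le\delta+4\varepsilon.$$

Two distinct Cauchy densities meet at most twice. The upper envelope of $n$ of them therefore has at most $2n-1$ arcs [18].

Consider partitions of $\mathbb R$ into at most $2n-1$ intervals $I$, with endpoints among the crossings of the candidate densities, and with one candidate $z_I$ assigned to each interval. Minimize $\sum_I\int_I(g-36nk_{z_I})_+$ by dynamic programming. Put

$$\varrho=\frac{36n}{\varepsilon}\sum_Ik_{z_I}.$$

Then $\varrho$ is positive and rational of degree at most $4n$, and

$$\int\varrho\le72n^2/\varepsilon,\qquad\int(g-\varepsilon\varrho)_+\le\delta+4\varepsilon.$$

For $f\ge0$, write $F_f=f/(f+\varrho)$ and $\Phi f=\varrho F_f$. At each point, $\Phi f$ is an increasing, 1-Lipschitz function of $f$. Moreover $\Phi f\le f$, and $f-\Phi f\le\varepsilon f$ when $f\le\varepsilon\varrho$. Hence

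$$\|\Phi g-g\|_1\le\delta+5\varepsilon,\qquad\|\Phi r-\Phi g\|_1\le\delta.\tag{A1}$$

If $f\ge0$ is rational of degree at most $8n$, then $F_f$ has degree at most $12n$ and takes values in $[0,1]$. Its variation is thus at most $12n$.

### A.2. A nonnegative fit

Divide $\mathbb R$ into $G=\lceil(n/\varepsilon)\int\varrho\rceil$ intervals of equal $\varrho$-mass $\omega\le\varepsilon/n$. In the $i$th interval, let $x_i$ be a point in the middle third of its $\varrho$-mass, and let $v_i$ be the $\varrho$-weighted mean of $F_g$. Write $\|F\|_*=\omega\sum_i|F(x_i)|$. The variation bound and (A1) give

$$\|F_r-v\|_*\le\delta+12\varepsilon.\tag{A2}$$

Let $\gamma$ be the least spacing of the $x_i$, let $D=x_G-x_1$, and let $\eta=\varepsilon/(4n)$. Introduce the auxiliary points

$$x_i\pm\eta\gamma(1+\eta)^l,\qquad0\le l\le l_0,$$

where $l_0$ is least with $\eta\gamma(1+\eta)^{l_0}\ge D/\eta$.

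Apply Lemma 2.1 with $t=1$ and $d=2n$ to all these points. At $x_i$, let $T_i(l)$ be the set of positive values $f(x_i)$ with $\omega|F_f(x_i)-v_i|<(l+1)\varepsilon/G$. At the other points, take $(0,\infty)$ at every level. As the comparison function, use $r$ plus a sufficiently small positive constant. We obtain $f=P/Q$ with $\deg P,\deg Q\le8n$, such that $P$ and $Q$ are positive at all the points and

$$\|F_f-v\|_*\le8\|F_r-v\|_*+\varepsilon.\tag{A3}$$

Let $J$ be a bounded gap between consecutive points of the enlarged set, and let $x_j$ be the nearest of $x_1,\dots,x_G$ to $J$. Either $|J|\le\eta\operatorname{dist}(J,x_j)$, or $J$ lies within $\eta\gamma$ of $x_j$. In both cases, $|J|\le2\eta\operatorname{dist}(J,x_i)$ for all $i\ne j$.

Each of $P$ and $Q$ has an even number of zeros in $J$, counted with multiplicity. Move these zeros to the midpoint of $J$. For a real zero $z$ in an unbounded gap, replace the factor $x-z$ by the constant $x_1-z$. The resulting polynomials $P^+,Q^+$ have no sign changes and remain positive at the $x_i$. Thus $f^+=P^+/Q^+$ is nonnegative on $\mathbb R$.

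Each modified factor changes by a ratio between $(1+2\eta)^{-1}$ and $1+2\eta$ at all but at most one of the $x_i$. Hence $f^+/f=e^{O(\varepsilon)}$ at all but $16n$ of them. Since $\|v\|_*\le1$, inequalities (A2) and (A3) give $\|F_f\|_*\le C$. Therefore

$$\|F_{f^+}-F_f\|_*\le C\varepsilon\|F_f\|_*+16n\omega\le C\varepsilon.$$

Using the variation bound once more, we find

$$\|\Phi f^+-\Phi r\|_1\le\|F_{f^+}-F_r\|_*+24n\omega\le C(\delta+\varepsilon).$$

The function $\Phi f^+$ is rational of degree at most $12n$, is not identically zero, and lies between $0$ and $\varrho$. By (A1), it is within $C(\delta+\varepsilon)$ of $g$. Normalization at most doubles this error and gives $g^*\in\mathcal M_{6n}$. Taking the infimum over $r$ proves the bound.

Finally, $G=O(n^3/\varepsilon^2)$, and the constant function $1$ has cost at most $G^2$. Both $\log(D_0/\gamma_0)$ and $\log(D/\gamma)$ are

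$$O\big(\log(2n/\varepsilon)+\log(2\|g\|_\infty\operatorname{diam}\operatorname{supp}g)\big).$$

Hence the numbers of candidates, auxiliary points and linear programs are polynomial. Rounding as in Section 3.3 adds $O(\varepsilon)$ to the error and gives the stated running time. □

## References

1. Devroye L, Lugosi G. *Combinatorial Methods in Density Estimation*. Springer: New York, 2001.
2. Yatracos YG. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 1985; **13**:768–774.
3. Chan SO, Diakonikolas I, Servedio RA, Sun X. Efficient density estimation via piecewise polynomial approximation. *Proceedings of STOC* 2014; 604–613.
4. Acharya J, Diakonikolas I, Li J, Schmidt L. Sample-optimal density estimation in nearly-linear time. *Proceedings of SODA* 2017; 1278–1289.
5. Hao Y, Jain A, Orlitsky A, Ravindrakumar V. TURF: a two-factor, universal, robust, fast distribution learning algorithm. arXiv:2202.07172, 2022.
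6. Compton S, Li J. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.
7. Chen Q, Qian T, Li Y, Mai W, Zhang X. Adaptive Fourier tester for statistical estimation. *Mathematical Methods in the Applied Sciences* 2016. DOI: 10.1002/mma.3795.
8. Qian T, Wang YB. Adaptive Fourier series – a variation of greedy algorithm. *Advances in Computational Mathematics* 2011; **34**:279–293.
9. Cheney EW. *Introduction to Approximation Theory*. McGraw-Hill: New York, 1966.
10. Bar-Yehuda R, Even S. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics* 1985; **25**:27–46.
11. Welch LR, Berlekamp ER. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
12. Pekarskii AA. Estimates of the derivatives of rational functions in $L_p[-1,1]$. *Mathematical Notes* 1986; **39**:212–216.
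13. Lorentz GG, von Golitschek M, Makovoz Y. *Constructive Approximation: Advanced Problems*. Springer: Berlin, 1996.
14. Tsybakov AB. *Introduction to Nonparametric Estimation*. Springer: New York, 2009.
15. Goldenshluger A, Lepski O. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics* 2011; **39**:1608–1632.
16. Birgé L. On the risk of histograms for estimating decreasing densities. *Annals of Statistics* 1987; **15**:1013–1022.
17. Kane D, Karmalkar S, Price E. Robust polynomial regression up to the information theoretic limit. arXiv:1708.03257, 2017.
18. Davenport H, Schinzel A. A combinatorial problem connected with differential equations. *American Journal of Mathematics* 1965; **87**:684–694.
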